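\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Rate-optimal checks for quantile regression\\ under unrestricted heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lack-of-fit tests for a parametric quantile regression when the conditional density of the response has no positive lower bound and no regularity in the covariates. Lack of fit is measured by the mean absolute error in conditional coverage. For $q$ bounded covariates with any distribution, a smooth Vapnik--\v{C}ervonenkis model, and a conditional quantile of H\"older smoothness $s>q/4$, we prove that the minimax separation rate is $n^{-2s/(4s+q)}$, as it is with homoscedastic Gaussian errors. The conditional density need only be bounded if $s\ge q/2$, and also Lipschitz in the response if $s<q/2$. Our test controls its level in finite samples. It uses the sizes of the residuals, and this can be necessary: for a fully specified model, $q\ge3$, and $s$ above an explicit threshold $q/4+O(1)$, every test based on residual signs loses a power of $n$.
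\end{abstract}

\section{Introduction}

The quantile regression of Koenker and Bassett (1978) restricts a single feature of a conditional distribution, and lets its spread and shape vary freely with the covariates. What such a model asserts is coverage: at every value of the covariates, the response falls below the regression surface with a given probability. A lack-of-fit test should detect a failure of coverage without imposing on the errors the structure that the model was meant to avoid.

The classical test statistics use the responses through the signs of the residuals. Zheng (1998) and Horowitz and Spokoiny (2002) smooth these signs, while Bierens and Ginther (2001), He and Zhu (2003) and Conde-Amboage et al.\ (2015) use weighted empirical processes. Maistre, Lavergne and Patilea (2014) smooth them along one covariate. Their conditions on the errors are notably weak: the conditional density is bounded above and smooth in the response, but it has no pointwise lower bound and no regularity in the covariates. They obtain power against local alternatives with a fixed direction, as do Kankanala and Zinde-Walsh (2022) for mean regression with singular designs. Uniform guarantees have been obtained in more regular settings. The rate $n^{-2s/(4s+q)}$ of Ingster (1993) was established for mean regression by Guerre and Lavergne (2002); see Sang et al.\ (2026) for recent work with kernel classes. Horowitz and Spokoiny (2002) obtain its adaptive version for median regression when the error density at the median is bounded away from zero. In calibration testing, Lee et al.\ (2023) obtain the same rate by assuming that the calibration error itself is smooth. Under unrestricted heteroscedasticity the coverage error is neither smooth nor comparable to a smooth function, so these results do not apply.

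This paper determines how small a coverage error can be detected in that situation, for smooth parametric models, bounded covariates and smoothness $s>q/4$. There are three findings. First, unrestricted heteroscedasticity costs nothing in rate. We construct a test with finite-sample level that attains $n^{-2s/(4s+q)}$ for every law of the covariates, whether continuous, discrete or singular. It requires a bounded conditional density, which must also be Lipschitz in the response when $s<q/2$. A version that does not know $s$ loses only the usual iterated logarithm. Second, residual signs are not enough. For a fully specified model with $q\ge3$ and $s$ above an explicit threshold, every test based on them is slower by a power of $n$, even in location-scale models with uniform covariates. With one or two covariates of bounded density and $s\ge1$, signs lose at most a power of $\log n$. Third, the value $q/2$ is a true boundary: for $q\ge9$ and $s$ just below it, no test attains the rate if the density is merely bounded.

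Section 2 proves the geometric lemma on which the test rests, defines the test, and states its level and its optimality. Section 3 states the second and third findings. The remaining proofs are in Section 4.

\section{A Rate-Optimal Lack-of-Fit Test}

\subsection{Principle and Test}

We observe $n$ independent copies of $(Y,Z)\in\R\times[0,1]^q$ with law $P$ and conditional distribution function $F(\cdot\mid z)$. Fix $\tau\in(0,1)$ and a model $\{g(\cdot;\beta):\beta\in B\}$ for the $\tau$-th conditional quantile. Put
\[
U(\beta)=\I\{Y\le g(Z;\beta)\}-\tau,\qquad m_\beta(z)=F(g(z;\beta)\mid z)-\tau .
\]
Write $\langle m,\psi\rangle=\E[m(Z)\psi(Z)]$, $\|m\|_1=\E|m(Z)|$ and $\sign0=0$. The null hypothesis and the measure of lack of fit are
\[
H_0:\ m_{\beta_0}(Z)=0\ \text{ a.s.\ for some }\beta_0\in B,
\qquad\quad
\Delta(P)=\inf_{\beta\in B}\|m_\beta\|_1 .
\]
A distance between quantile functions could not serve here, since any such distance can be hidden by inflating the scale of the errors.

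If the true quantile $Q$ is smooth, then on a small cube $m_\beta$ has essentially the sign of a polynomial. Its size is governed by the error density. It may be concentrated in a thin layer where that polynomial changes sign, and then it is almost orthogonal to any smooth weight. Efficient instruments would be weighted by the density, as in Newey and Powell (1990), but a density with no regularity in $z$ cannot be estimated uniformly. The following lemma supplies a substitute. It says that one random hyperplane through the origin splits unevenly every large group of points that can be cut off from the origin.

\begin{lem}\label{key}
Let $v_1,\dots,v_N\in\R^M$, $k\ge1$, and $S(\theta)=\{i:\theta'v_i\ge1\}$. There is a finitely supported probability $\nu$ on $\R^M$ such that, with $c_M=10^{-3}M^{-3/2}$,
\[
\int\Big|\sum_{i\in S(\theta)}\sign(u'v_i)\Big|\,d\nu(u)\ \ge\ c_M\,k
\qquad\text{whenever }|S(\theta)|\ge k .
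\]
\end{lem}

\begin{proof}
We may assume that no $v_i$ is zero. There are finitely many sets $S(\theta)$ and finitely many sign patterns. By the minimax theorem, it is enough to consider a random set of the form $S(\theta)$ with at least $k$ elements, and to find one $u$ whose expected payoff is at least $c_Mk$. Each such set equals $S(\theta)$ for all $\theta$ in an open ball, as is seen by dilating $\theta$ slightly, and $S(\theta)$ is empty on a ball around the origin. Let $\Theta$ be uniform on the latter ball with probability $1/2$, and otherwise uniform on the ball of the random set. Then $\Theta$ has a bounded density and a support of finite diameter $d$.

\emph{i) Normalization.} Let $\kappa=1/(16M)$. For positive definite $\Sigma$, let $\theta_\Sigma$ be the minimizer of the strictly convex, coercive function $\theta\mapsto\E\{1+(\Theta-\theta)'\Sigma^{-1}(\Theta-\theta)\}^{1/2}$, and put
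\[
\xi=\Sigma^{-1/2}(\Theta-\theta_\Sigma),\qquad V=\xi/(1+|\xi|^2)^{1/2}.
\]
The first-order condition is $\E V=0$. Hence $\theta_\Sigma$ lies in the convex hull of the support, and by uniqueness it is continuous in $\Sigma$. For $\epsilon>0$, the continuous map $\Sigma\mapsto\epsilon I+\kappa^{-1}\Sigma^{1/2}\E[VV']\Sigma^{1/2}$ sends the compact convex set $\{\epsilon I\preceq\Sigma\preceq(\epsilon+d^2/\kappa)I\}$ into itself. Brouwer's theorem gives a fixed point, at which $\E[VV']=\kappa(I-\epsilon\Sigma^{-1})$. In particular $\PP(|\xi|>1)\le2\E|V|^2\le1/8$. So $\Theta$ falls with probability at least $7/8$ in a slab of half-width $\lambda_{\min}(\Sigma)^{1/2}$, which bounds $\lambda_{\min}(\Sigma)$ from below independently of $\epsilon$. For small $\epsilon$ we obtain
\[
\E V=0,\qquad \E[VV']\succeq(\kappa/2)I,\qquad \PP(|\xi|>1)\le1/8 .
\]

\emph{ii) Half-spaces.} For every unit vector $e$ and $t\ge0$,
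\begin{equation}\label{half}
\E[e'V\,\I\{e'\xi>t\}]\ge(\kappa/16)\,\PP(e'\xi>t,\ |\xi|\le1).
\end{equation}
Indeed, if $t\le\kappa/8$ the left side is at least $\frac12\E|e'V|-t\ge\frac12\E(e'V)^2-t\ge\kappa/8$. If $t>\kappa/8$, the integrand is nonnegative, and is at least $t/\sqrt2$ on the event on the right.

Let $e_i=\Sigma^{1/2}v_i/|\Sigma^{1/2}v_i|$ and $S=S(\Theta)$. The event $\{i\in S\}$ has the form $\{e_i'\xi\ge t_i\}$. If $t_i\ge0$, apply (\ref{half}) directly. If $t_i<0$, use $\E V=0$ and apply (\ref{half}) to $-e_i$ and $-t_i$, noting that $\PP(i\notin S,|\xi|\le1)\ge3/8$ while $\PP(i\in S)\le1/2$. In both cases $\E[e_i'V\I\{i\in S\}]\ge(\kappa/32)\PP(i\in S,|\xi|\le1)$. Summing over $i$,
\[
\E\Big[V'\sum_{i\in S}e_i\Big]\ge\frac{\kappa}{32}\,\E\big[|S|\,\I\{|\xi|\le1\}\big]\ge\frac{3\kappa k}{256}.
\]

\emph{iii) Passage to signs.} For an independent standard Gaussian vector $W$, we have $e_i=\E[W\sign(W'\Sigma^{1/2}v_i)]/\E|W_1|$. Since $|V|\le1$, the left side of the last display is at most $1.26\sqrt M\max_u\E|\sum_{i\in S}\sign(u'v_i)|$. This expectation is half the expected payoff of $u$, and the result follows.
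\end{proof}

The normalization in this proof is an M-functional of location and scatter in the sense of Maronna (1976). Using such a normalization to create a margin is an idea of Forster (2002), which Diakonikolas et al.\ (2021) apply to half-spaces with noisy labels. The point of Lemma \ref{key} is that the bound is a fixed fraction of $k$, however small $k/N$ may be.

We now define the test. Let $\Pi$ be the space of polynomials on $\R^q$ of degree less than an integer $\bar s\ge1$, and let $M$ be its dimension. Let $\mathcal A_j$ be the partition of $[0,1]^q$ into dyadic cubes of side $2^{-j}$. For $x_1,\dots,x_t\in[-1,1]$, put $\Maj(x_1,\dots,x_t)=\E\sign(\zeta_1+\dots+\zeta_t)$, where the $\zeta_i$ are independent $\pm1$ variables with means $x_i$; this is zero if $t=0$. Take disjoint subsamples $I_1,\dots,I_4$ of size $N=\lfloor n/4\rfloor$, and write $\PP_1,\dots,\PP_4$ for the corresponding averages.

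\begin{enumerate}
\item \emph{Preliminary fit.} Let $\Psi_0=\{\sign(g(\cdot;\beta)-g(\cdot;\beta^*)):\beta,\beta^*\in B\}$. Let $\widetilde\beta$ minimize $\sup_{\psi\in\Psi_0}|\PP_1[U(\beta)\psi(Z)]|$, and put $\widehat\varepsilon_i=Y_i-g(Z_i;\widetilde\beta)$.

\item \emph{Instruments.} Given $j$, an integer $k\ge1$ and a window $\omega\in(0,\infty]$, define for $A\in\mathcal A_j$ and $\pi\in\Pi$
\[
S_A(\pi)=\{i\in I_2:\ Z_i\in A,\ 0<|\widehat\varepsilon_i|\le\omega,\ \pi(Z_i)/\widehat\varepsilon_i\ge1\}.
\]
These are the residuals in the window that the fit would cross if it were corrected by $\pi$. Choose a finitely supported law $\nu_A$ on the functions $\varphi=\sign u$, $u\in\Pi$, such that
\begin{equation}\label{game}
\int\Big|\sum_{i\in S_A(\pi)}\sign(\widehat\varepsilon_i)\varphi(Z_i)\Big|\,d\nu_A(\varphi)\ge c_Mk
\qquad\text{whenever }|S_A(\pi)|\ge k.
\end{equation}
This is a finite linear program. It is feasible by Lemma \ref{key}, with $v_i$ the vector of monomials of $Z_i$ divided by $\widehat\varepsilon_i$.

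\item \emph{Votes.} For $z\in A\in\mathcal A_j$, put
\begin{equation}\label{vote}
\widehat\psi(z)=\int\varphi(z)\Maj\big(U_i(\widetilde\beta)\varphi(Z_i):i\in I_3,\ Z_i\in A\big)\,d\nu_A(\varphi).
\end{equation}
Call this function $\widehat\psi_{j,k,\omega}$. Let $\widehat\psi_j$ be given by the same formula when $\nu_A$ is uniform on the $M$ monomials in $2^j(z-z_A)$, where $z_A$ is the center of $A$. All these functions are bounded by one.

\item \emph{Decision.} For a family $\widehat\Psi$ specified below and $\Psi=\Psi_0\cup\widehat\Psi$, let
\[
T_n=\inf_{\beta\in B}\ \sup_{\psi\in\Psi}\big|\PP_4[U(\beta)\psi(Z)]\big|,\qquad
T_n^*=\sup_{\psi\in\Psi}\Big|\frac1N\sum_{i\in I_4}U_i^*\psi(Z_i)\Big|,
\]
where the $U_i^*+\tau$ are independent Bernoulli$(\tau)$ draws. Reject $H_0$ if $T_n>t_\alpha$, the $(1-\alpha)$-quantile of $T_n^*$ given the data.
\end{enumerate}

We use two families. In both, $k$ ranges over the powers of two up to $n$, and $\omega$ over $\{(2^{jq}/n)^{1/2},\infty\}$. The \emph{adaptive test} uses all $\widehat\psi_j$ and $\widehat\psi_{j,k,\omega}$ with $2^{jq}\le n$. The \emph{test tuned to $s$} takes the largest integer $J$ with $2^J\le n^{2/(4s+q)}$ and uses
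\[
\frac{\widehat\psi_j}{1+j}\quad(j\le J)
\qquad\text{and}\qquad
\frac{\widehat\psi_{J,k,\omega}}{1+|\log_2(k/k_J)|},\quad\text{where } k_J=\max(1,\,n^{1/2}2^{-3Jq/4}).
\]

Apart from Step 2, the ingredients have known antecedents. Step 1 is a minimum distance fit in the manner of Yatracos (1985), and for linear median regression it is essentially the deepest fit of Rousseeuw and Hubert (1999). Learning a direction on one subsample and testing it on another is studied by Kim and Ramdas (2024). Simulated Bernoulli signs are used for exact quantile inference by Chernozhukov et al.\ (2009).

\subsection{Behavior Under the Null Hypothesis}

Throughout, suprema, infima and selections are assumed measurable. The level requires no other condition.

\begin{theor}\label{level}
For every model, every $n\ge4$ and every $P$ satisfying $H_0$, both tests reject with probability at most $\alpha$.
\end{theor}

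\subsection{Behavior Under Smooth Alternatives}

Fix $L\ge1$. Let $\mathcal H(s,L)$ be the set of functions on $[0,1]^q$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

\begin{assumption}\label{model}
(a) The sets $\{(y,z):y\le g(z;\beta)\}$ and the sets $\{z:g(z;\beta)>g(z;\beta^*)\}$, for $\beta,\beta^*\in B$, form Vapnik--\v{C}ervonenkis (VC) classes.
(b) Every $g(\cdot;\beta)$ belongs to $\mathcal H(s,L)$.
\end{assumption}

\begin{assumption}\label{bounded}
(a) There is $Q\in\mathcal H(s,L)$ with $F(Q(z)\mid z)=\tau$ for all $z$.
(b) Each $F(\cdot\mid z)$ has a density $f(\cdot\mid z)\le L$.
\end{assumption}

\begin{assumption}\label{lip}
Each $f(\cdot\mid z)$ is Lipschitz on $\R$ with constant $L$.
\end{assumption}

Let $\mathcal P_0$ be the set of laws satisfying Assumption \ref{bounded}, and $\mathcal P_1$ the subset that also satisfies Assumption \ref{lip}. Neither restricts the law of $Z$. For large enough $L$, Assumption \ref{model} covers linear models in smooth regressors with bounded $B$, possibly composed with a smooth strictly increasing link. It involves no identification or rank condition. Some bound like Assumption \ref{bounded}(b) is needed to give the constant $L$ a meaning, since otherwise $Y$ could be rescaled.

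\begin{theor}\label{main}
Let $q/4<s\le\bar s$ and let Assumption \ref{model} hold. Put $\mathcal P=\mathcal P_0$ if $s\ge q/2$, and $\mathcal P=\mathcal P_1$ otherwise. Put $a_n=1$ for the test tuned to $s$, and $a_n=(\log\log n)^{1/2}$ for the adaptive test. For all $\alpha,\alpha'\in(0,1)$ there is $K<\infty$ such that, for all large $n$, the test rejects with probability at least $1-\alpha'$ under every $P\in\mathcal P$ with
\[
\Delta(P)\ge K\,(a_n/n)^{2s/(4s+q)} .
\]
\end{theor}

The factor $(\log\log n)^{1/2}$ is the price of adaptation that Spokoiny (1996) found in Gaussian white noise. The next statement is the classical lower bound of Ingster (1993) and Guerre and Lavergne (2002), written for our measure of lack of fit. Together with Theorem \ref{main}, it identifies the minimax rate.

\begin{theor}\label{classical}
Let $s>q/4$, let Assumption \ref{model} hold, and suppose that some $g(\cdot;\beta_0)$ belongs to $\mathcal H(s,L/2)$. For every $\alpha'>0$ there is $K>0$ such that, for all large $n$, every test of level $\alpha$ has power at most $\alpha+\alpha'$ at some $P\in\mathcal P_1$ with $\Delta(P)\ge Kn^{-2s/(4s+q)}$.
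\end{theor}

\section{What an Optimal Test Requires}

In this section the model is the single function $g\equiv0$, so that parameter estimation plays no role. For $q\ge3$, put
\[
r=\Big\lceil\frac{q-2}{4}\Big\rceil,\qquad
s_q=\frac{q(r+1)}{q-2},\qquad
\gamma_q(s)=\frac{s+r+1}{2(s+r+1)+q-1}.
\]
Then $\gamma_q(s)<2s/(4s+q)$ exactly when $s>s_q$. We have $s_3=6$, $s_4=4$, $s_5=10/3$, $s_6=3$, and in general $q/4<s_q=q/4+O(1)$.

\subsection{Tests Based on Residual Signs}

A \emph{sign test} is a possibly randomized test that depends on the data only through $(Z_i,\I\{Y_i\le0\})$, $1\le i\le n$. For a fully specified model this includes the quantile tests reviewed in the Introduction, with any kernel or weight function, and with any bandwidth chosen from the signs and the covariates.

\begin{theor}\label{signs}
(a) Let $q\ge3$, $s>0$ and $\gamma>\gamma_q(s)$. Every sequence of sign tests of level $\alpha$ has power at most $\alpha+o(1)$ along some sequence $P_n\in\mathcal P_1$ with $\Delta(P_n)\ge n^{-\gamma}$. One can take $Z$ uniform and $Y=Q_n(Z)+\sigma_n(Z)e$, where $\sigma_n\ge1$ and $e$ is independent of $Z$ with a fixed smooth density.

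(b) Let $q\le2$ and $1\le s\le\bar s$. The sign test obtained with $\widehat\Psi=\{\widehat\psi_j:2^{jq}\le n\}$ has level $\alpha$. Its power tends to one uniformly over those $P\in\mathcal P_0$ for which $Z$ has a density bounded by $L$ and $\Delta(P)\ge n^{-2s/(4s+q)}\log^2n$.
\end{theor}

In terms of sample size, our test detects a coverage error $\Delta$ with on the order of $\Delta^{-2-q/(2s)}$ observations. For $q\ge3$, a sign test needs at least $\Delta^{-2-(q-1)/(s+r+1)+o(1)}$. The part of the exponent beyond $2$ measures the curse of dimensionality. For large $s$, discarding the sizes of the residuals multiplies it by at least a factor close to $2(q-1)/q$.

\subsection{The Lipschitz Condition}

\begin{theor}\label{needlip}
Let $q\ge9$ and $s_q<s<q/2$, which is a nonempty range. There is $\gamma<2s/(4s+q)$ such that every sequence of tests of level $\alpha$ under $H_0$ has power at most $\alpha+o(1)$ along some sequence $P_n\in\mathcal P_0$ with $Z$ uniform and $\Delta(P_n)\ge n^{-\gamma}$.
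\end{theor}

We do not claim that the exponents in Theorems \ref{signs}(a) and \ref{needlip} are sharp, and we do not determine the minimax rate for $s\le q/4$. Our test is designed to settle what is attainable. Its linear programs have polynomial size for fixed $M$, but they are large, and we make no claim about its power in small samples.

\small
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bierens, H. J. and D. K. Ginther (2001): ``Integrated conditional moment testing of quantile regression models,'' \emph{Empirical Economics}, 26, 307--324.
\item Chernozhukov, V., C. Hansen and M. Jansson (2009): ``Finite sample inference for quantile regression models,'' \emph{J. Econometrics}, 152, 93--103.
\item Conde-Amboage, M., C. S\'anchez-Sellero and W. Gonz\'alez-Manteiga (2015): ``A lack-of-fit test for quantile regression models with high-dimensional covariates,'' arXiv:1502.05815.
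\item Diakonikolas, I., D. M. Kane and A. Stewart (2017): ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{Proc. 58th FOCS}.
\item Diakonikolas, I., D. M. Kane and C. Tzamos (2021): ``Forster decomposition and learning halfspaces with noise,'' \emph{Adv. Neural Inf. Process. Syst.}, 34.
\item Forster, J. (2002): ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. System Sci.}, 65, 612--625.
\item Guerre, E. and P. Lavergne (2002): ``Optimal minimax rates for nonparametric specification testing in regression models,'' \emph{Econometric Theory}, 18, 1139--1171.
\item He, X. and L.-X. Zhu (2003): ``A lack-of-fit test for quantile regression,'' \emph{J. Amer. Statist. Assoc.}, 98, 1013--1022.
\item Horowitz, J. L. and V. G. Spokoiny (2002): ``An adaptive, rate-optimal test of linearity for median regression models,'' \emph{J. Amer. Statist. Assoc.}, 97, 822--835.
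\item Ingster, Yu. I. (1993): ``Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III,'' \emph{Math. Methods Statist.}, 2.
\item Joag-Dev, K. and F. Proschan (1983): ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, 11, 286--295.
\item Kankanala, S. and V. Zinde-Walsh (2022): ``Kernel-weighted specification testing under general distributions,'' arXiv:2204.01683.
\item Kim, I. and A. Ramdas (2024): ``Dimension-agnostic inference using cross U-statistics,'' \emph{Bernoulli}, 30, 683--711.
\item Koenker, R. and G. Bassett (1978): ``Regression quantiles,'' \emph{Econometrica}, 46, 33--50.
\item Lee, D., X. Huang, H. Hassani and E. Dobriban (2023): ``T-Cal: An optimal test for the calibration of predictive models,'' \emph{J. Mach. Learn. Res.}, 24; arXiv:2203.01850.
\item Maistre, S., P. Lavergne and V. Patilea (2014): ``Powerful nonparametric checks for quantile regression,'' arXiv:1404.0216.
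\item Maronna, R. A. (1976): ``Robust M-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, 4, 51--67.
\item Newey, W. K. and J. L. Powell (1990): ``Efficient estimation of linear and type I censored regression models under conditional quantile restrictions,'' \emph{Econometric Theory}, 6, 295--317.
\item Rousseeuw, P. J. and M. Hubert (1999): ``Regression depth,'' \emph{J. Amer. Statist. Assoc.}, 94, 388--402.
\item Sang, S., S.-B. Lin and X. Zhu (2026): ``Spectral regularization for regression specification testing,'' arXiv:2611.41238.
\item Spokoiny, V. G. (1996): ``Adaptive hypothesis testing using wavelets,'' \emph{Ann. Statist.}, 24, 2477--2498.
\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Wongkew, R. (1993): ``Volumes of tubular neighbourhoods of real algebraic varieties,'' \emph{Pacific J. Math.}, 159, 177--184.
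\item Yatracos, Y. G. (1985): ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, 13, 768--774.
\item Zheng, J. X. (1998): ``A consistent nonparametric test of parametric regression models under conditional quantile restrictions,'' \emph{Econometric Theory}, 14, 123--138.
\end{list}
\normalsize

\section{Proofs}

The letters $c$ and $C$ stand for positive constants whose values may vary. They may depend on $q,s,\bar s,L,\tau,\alpha,\alpha'$, the VC indices and fixed exponents, but never on $n$, $P$ or $K$. We use the following maximal inequality. If $X_1,\dots,X_N$ are independent and $\mathcal G$ has polynomial uniform $L_2$ covering numbers for an envelope $H$, then
\begin{equation}\label{maxineq}
\E\sup_{\varphi\in\mathcal G}\Big|\sum_i\{\varphi(X_i)-\E\varphi(X_i)\}\Big|\le C\Big(\sum_i\E H^2(X_i)\Big)^{1/2}.
\end{equation}
This is Theorem 2.14.1 of van der Vaart and Wellner (1996), whose proof by symmetrization and chaining uses only independence. Bounded VC classes have such covering numbers, and so do their sums and products.

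\subsection{Proof of Theorem \ref{level}}

Condition on the first three subsamples and on the $Z_i$, $i\in I_4$. Then $\Psi$ and $t_\alpha$ are fixed, and under $H_0$ the $U_i(\beta_0)$, $i\in I_4$, have the joint law of the $U_i^*$. Thus $T_n$ is at most a variable that is distributed as $T_n^*$. This holds for any $\widehat\Psi$ built from the first three subsamples. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{main}}

We first reduce the problem to finding one function that correlates with $m=m_{\widetilde\beta}$.

\begin{lem}\label{reduce}
Under Assumption \ref{model}(a), there is an event of probability at least $1-\alpha'/2$ on which the test rejects whenever $\sup_{\psi\in\widehat\Psi}\langle m,\psi\rangle>Ca_nn^{-1/2}$.
\end{lem}

\begin{proof}
Let $d_1$ be the supremum of $|\PP_1[U(\beta)\psi]-\langle m_\beta,\psi\rangle|$ over $B\times\Psi_0$, and define $d_4$ likewise with $\PP_4$ and $B\times\Psi$. Write $T(\beta)=\sup_\Psi|\PP_4[U(\beta)\psi]|$ and $T_0(\beta)=\sup_{\Psi_0}|\langle m_\beta,\psi\rangle|$. For every $\beta$,
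\[
T_0(\beta)\le T(\beta)+d_4,\qquad T_0(\widetilde\beta)\le T_0(\beta)+2d_1 .
\]
Because $F(\cdot\mid z)$ is monotone,
\[
\|m_\beta-m\|_1=\big\langle m_\beta-m,\ \sign(g(\cdot;\beta)-g(\cdot;\widetilde\beta))\big\rangle\le T_0(\beta)+T_0(\widetilde\beta).
\]
For $\psi\in\widehat\Psi$ we have $\langle m,\psi\rangle\le T(\beta)+d_4+\|m_\beta-m\|_1$. Taking the infimum over $\beta$ gives
\[
\langle m,\psi\rangle\le3T_n+3d_4+2d_1 .
\]
By (\ref{maxineq}), $d_1$ and the contribution of $\Psi_0$ to $d_4$ have means $O(n^{-1/2})$. Given the first three subsamples, a single $\psi$ with $|\psi|\le w$ contributes a supremum over $\beta$ that has mean at most $Cwn^{-1/2}$. By the bounded differences inequality, it has sub-Gaussian tails on the same scale. For the tuned test the squared weights have a bounded sum, and for the adaptive test $|\widehat\Psi|\le C\log^2n$. In both cases $\E d_4\le Ca_nn^{-1/2}$. The same argument bounds the conditional mean of $T_n^*$, and hence $t_\alpha$, by $Ca_nn^{-1/2}$. Markov's inequality concludes.
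\end{proof}

Next we measure what the votes achieve. In the next lemma, moments are conditional on the first two subsamples.

\begin{lem}\label{votes}
Let $\widehat\psi$ be given by (\ref{vote}), where the $\nu_A$ are laws on functions bounded by one, and let $X=\langle m,\widehat\psi\rangle$. For $\mathcal D\subset\mathcal A_j$ put
\[
\Gamma=\sum_{A\in\mathcal D}\int|\langle m,\varphi\I_A\rangle|\,d\nu_A(\varphi),\qquad
\sigma_A=\Big(\frac{\PP(Z\in A)}N\Big)^{1/2}+\frac1N .
\]
Then $\E X\ge c\min\{\Gamma,\ \Gamma^2/\sum_{A\in\mathcal D}\sigma_A\}$ and $\PP(X<\E X/2)\le C/(n^{1/2}\E X)$. If $|\mathcal D|\le n$, then $\sum_{A\in\mathcal D}\sigma_A\le C(|\mathcal D|/n)^{1/2}$.
\end{lem}

\begin{proof}
Let $S_t$ be a sum of $t$ independent signs with mean $\mu$, and $H_t(\mu)=\E\sign S_t$. The function $H_t$ is odd. For $\mu\ge0$ it is the total variation distance between $t$ signs with mean $\mu$ and $t$ signs with mean $-\mu$, so it is nondecreasing in $t$. Moreover,
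\begin{equation}\label{majority}
H_t(\mu)\ge c\min(1,\mu\sqrt t),\qquad 1-H_t(\mu)\le2e^{-t\mu^2/2}.
\end{equation}
The second bound is Hoeffding's inequality. For the first, $\PP(S_t=x)\ge e^{2\mu x}\PP(S_t=-x)$ for $x\ge0$, so $H_t(\mu)\ge\E\tanh(\mu|S_t|)$. The Paley--Zygmund inequality applied to $S_t^2$ gives $\PP(|S_t|\ge\sqrt t/2)\ge c$.

Fix $A$ with $p=\PP(Z\in A)>0$, fix $\varphi$, and put $a=\langle m,\varphi\I_A\rangle$, so that $|a|\le p$. Let $N_A$ count the $i\in I_3$ with $Z_i\in A$, and let $v$ be the value of $\Maj$ in (\ref{vote}). Since $\Maj$ is affine in each argument, $\E[v\mid N_A]=H_{N_A}(a/p)$. By the Paley--Zygmund inequality, $N_A\ge\max(1,Np/2)$ with probability at least $c\min(1,Np)$. Treating $Np\ge1$ and $Np<1$ separately in (\ref{majority}) yields
\begin{equation}\label{onevote}
a\,\E v\ge c\,a^2/(|a|+\sigma_A).
\end{equation}
Now $X=\sum_AX_A$ with $X_A=\int av\,d\nu_A$. All the means are nonnegative, so we may keep only $A\in\mathcal D$. The Cauchy--Schwarz inequality then gives $\E X\ge c\Gamma^2/(\Gamma+\sum_{\mathcal D}\sigma_A)$.

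Given the counts, the $X_A$ are independent, and the mean of $X_A$ is a nondecreasing function of $N_A$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these conditional means have nonpositive covariances. Therefore $\Var X\le\sum_A\Var X_A\le\sum_A\int a^2\Var v\,d\nu_A$. By (\ref{majority}),
\[
\Var v\le2(1-|\E v|)\le4\E e^{-N_Aa^2/(2p^2)}\le4e^{-Na^2/4}\le\frac{Cn^{-1/2}}{|a|+\sigma_A}.
\]
With (\ref{onevote}) this gives $\Var X\le Cn^{-1/2}\E X$, and Chebyshev's inequality applies. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

We turn to the theorem, and condition on the first subsample.

\medskip
\emph{i) Notation.} Let $J$ be the largest integer with $2^J\le(n/a_n)^{2/(4s+q)}$, and put
\[
D=2^{Jq},\qquad \rho=K(a_n/n)^{2s/(4s+q)},\qquad R=\rho\,n^{1/2}D^{-1/4},\qquad x=n^{1/2}D^{-3/4}.
\]
Then $\|m\|_1\ge\rho$, $2^{-Js}\le C\rho/K$, $R\asymp Ka_n^{1/2}$, and $n^c\le D\le n$ for large $n$. Let $\eta=c_M/200$, and let $c_0\le\eta/L$ be a small constant, chosen in part iv). Take $K$ so large that $R\ge1/c_0$. Set
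\[
\lambda=\min(1,c_0Rx),\qquad
\omega=\begin{cases}\infty&\text{if }\lambda=1,\\(D/n)^{1/2}&\text{if }\lambda<1,\end{cases}
\qquad b=\lambda\omega .
\]
If $s\ge q/2$, then $D\le n^{2/3}$, so $x\ge1$ and $\lambda=1$. Hence Assumption \ref{lip} is available whenever $\lambda<1$. In that case
\begin{equation}\label{ident}
b=c_0RD^{-1/4},\qquad b\omega=c_0\rho,\qquad b\rho=c_0R^2n^{-1/2}.
\end{equation}
Let $\delta=Q-g(\cdot;\widetilde\beta)$ and $G_z(t)=F(g(z;\widetilde\beta)+t\mid z)-F(g(z;\widetilde\beta)\mid z)$. The function $G_z$ is nondecreasing and $L$-Lipschitz, with $G_z(0)=0$ and $m(z)=-G_z(\delta(z))$. Let $\pi_j$ equal, on each $A\in\mathcal A_j$, the Taylor polynomial of $\delta$ of degree $\lceil s\rceil-1$ at $z_A$. Then $\|\delta-\pi_j\|_\infty\le C2^{-js}$.

\medskip
\emph{ii) The case where $\lambda<1$ and $\|m\delta\|_1>\eta b\|m\|_1$.} Since $m\delta\le0$, we have $\|m\delta\|_1=|\langle m,\delta\rangle|$. Since $s>q/4$, we have $2^{-Js}=o(b)$. For large $n$, therefore, $|\langle m,\pi_J\rangle|\ge\eta b\rho/2$. Write $\pi_J=\sum_{j\le J}(\pi_j-\pi_{j-1})$ with $\pi_{-1}=0$. On a cube of $\mathcal A_j$, the $j$th term is a polynomial bounded by $C2^{-js}$. By equivalence of norms on $\Pi$, so are its coefficients on the rescaled monomials. If $\Gamma_j$ is the quantity in Lemma \ref{votes} for $\widehat\psi_j$ and $\mathcal D=\mathcal A_j$, it follows from (\ref{ident}) that
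\[
cR^2n^{-1/2}\le\sum_{j\le J}2^{-js}\Gamma_j .
\]
So some $l\le J$ has $\Gamma_l\ge c2^{ls}(1+l)^{-2}R^2n^{-1/2}$. As $2s>q/2$ and $R\ge1$, both $\Gamma_l$ and $\Gamma_l^2n^{1/2}2^{-lq/2}$ are at least $c(1+l)R^2n^{-1/2}$. By Lemma \ref{votes}, with probability at least $1-C/R^2$,
\begin{equation}\label{case1}
\langle m,\widehat\psi_l\rangle\ge c(1+l)R^2n^{-1/2}.
\end{equation}

\medskip
\emph{iii) A surrogate for $m$ in the remaining case.} Let $[t]_b$ denote $t$ truncated to $[-b,b]$, and put
\[
\widetilde m(z)=\lambda\,G_z\big([\pi_J(z)]_b/\lambda\big).
\]
If $\lambda=1$, then $|m+\widetilde m|\le C\rho/K$. If $\lambda<1$, Assumption \ref{lip} gives, for $|t|\le b$,
\[
|\lambda G_z(t/\lambda)-G_z(t)|=\Big|\int_0^t\{G_z'(y/\lambda)-G_z'(y)\}\,dy\Big|\le Lb\omega\le\eta\rho .
\]
In addition, $|G_z([\pi_J]_b)-G_z([\delta]_b)|\le C\rho/K$, and $|G_z([\delta]_b)-G_z(\delta)|\le|m\delta|/b$. The last function has mean at most $\eta\|m\|_1$, because we are not in case ii). So for large $K$, whatever the value of $\lambda$,
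\begin{equation}\label{surrogate}
\|m+\widetilde m\|_1\le3\eta\|m\|_1 .
\end{equation}

For $A\in\mathcal A_J$, let $\pi_A$ be the polynomial that equals $\pi_J$ on $A$, let $S_A=S_A(\pi_A/\lambda)$, and let $\Delta_A=\|\widetilde m\I_A\|_1$. An observation of $I_2$ in $A$ belongs to $S_A$ when its residual lies between $0$ and $[\pi_A(Z_i)]_b/\lambda$. Hence, for every bounded $\varphi$,
\begin{equation}\label{unbiased}
\E\sum_{i\in S_A}\sign(\widehat\varepsilon_i)\varphi(Z_i)=\frac N\lambda\langle\widetilde m,\varphi\I_A\rangle,
\qquad \Lambda_A:=\E|S_A|=\frac{N\Delta_A}\lambda .
\end{equation}

Call $A$ \emph{good} if $\|(m+\widetilde m)\I_A\|_1\le c_M\Delta_A/16$ and $\Delta_A\ge\rho/(4D)$. By (\ref{surrogate}), the $\Delta_A$ sum to at least $(1-3\eta)\|m\|_1$, and the cubes that violate the first condition contribute at most $48\eta\|m\|_1/c_M=0.24\|m\|_1$. Those that violate the second contribute at most $\rho/4$. The good cubes thus contribute at least $\rho/4$. Each of them satisfies
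\[
\Lambda_A\ge\Lambda_0:=\frac{N\rho}{4D\lambda}=\frac N{4n}\max(Rx,1/c_0).
\]
Let $k_0$ be the power of two in $(\Lambda_0/4,\Lambda_0/2]$. Then $k_0\ge1/(80c_0)$ and $1/80\le k_0/\max(1,x)\le R$. For $l\ge0$, let $\mathcal D_l$ be the set of good cubes with $2\le\Lambda_A/(2^lk_0)<4$, and let $\rho_l=\sum_{A\in\mathcal D_l}\Delta_A$. Fix $l$ such that $\rho_l\ge\rho/\{8(1+l)^2\}$, and put $k=2^lk_0$. Since $\Lambda_A\le N$, we have $k\le n$. Since $\Delta_A\ge2^l\rho/(8D)$ on $\mathcal D_l$,
\begin{equation}\label{count}
|\mathcal D_l|\le8D\rho_l/(2^l\rho).
\end{equation}

\medskip
\emph{iv) The instruments capture a fixed share of $m$.} Let $A\in\mathcal D_l$. The polynomial $\pi_A$ is fixed, so we can apply (\ref{maxineq}) with the indicator of $\{i\in S_A\}$ as envelope. The largest deviation of the sum in (\ref{unbiased}) from its mean, over all $\varphi=\sign u$ with $u\in\Pi$, has expectation at most $C\sqrt k$, where $C$ depends only on $M$. Call $A$ \emph{successful} if this deviation is at most $c_Mk/2$. Each cube fails with probability at most $C\sqrt{c_0}$, again with $C$ depending only on $M$. Choose $c_0$ so small that $k_0\ge1$ and, by Markov's inequality, the successful cubes contribute at least half of $\rho_l$ with probability at least $1-\alpha'/4$.

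On a successful cube, taking $u=\pi_A$ shows that $|S_A|\ge\Lambda_A-k/2\ge k$. Thus (\ref{game}) applies to $\pi_A/\lambda$, and
\[
\int|\langle\widetilde m,\varphi\I_A\rangle|\,d\nu_A(\varphi)\ge\frac\lambda N\cdot\frac{c_Mk}2\ge\frac{c_M\Delta_A}8 .
\]
As $A$ is good, the same integral with $m$ in place of $\widetilde m$ is at least $c_M\Delta_A/16$. So $\Gamma\ge c\rho_l$ in Lemma \ref{votes}, for $\widehat\psi_{J,k,\omega}$ and $\mathcal D=\mathcal D_l$. With (\ref{count}), we get
\[
n^{1/2}\Gamma\ge\frac{cRD^{1/4}}{(1+l)^2},\qquad
\frac{n\Gamma^2}{|\mathcal D_l|^{1/2}}\ge\frac{c\,n\rho_l^{3/2}\rho^{1/2}2^{l/2}}{D^{1/2}}\ge\frac{cR^22^{l/2}}{(1+l)^3}.
\]
Both are at least $c(1+l)R^2$ for large $n$, since $l\le\log_2n$ and $D\ge n^c$. With probability at least $1-\alpha'/4-C/R^2$, therefore,
\begin{equation}\label{case2}
\langle m,\widehat\psi_{J,k,\omega}\rangle\ge c(1+l)R^2n^{-1/2}.
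\end{equation}

\medskip
\emph{v) Conclusion.} For the adaptive test, the functions in (\ref{case1}) and (\ref{case2}) belong to $\widehat\Psi$, and $R^2\ge cK^2a_n$. For the tuned test, $k_J=\max(1,x)$, so they enter $\widehat\Psi$ with weight at least $c/\{(1+l)R\}$, and $R\ge cK$. For large $K$, in both cases $\sup_{\widehat\Psi}\langle m,\psi\rangle\ge cKa_nn^{-1/2}$ with probability at least $1-\alpha'/2$. All bounds are uniform in $P$ and $\widetilde\beta$. Enlarging $K$ and applying Lemma \ref{reduce} completes the proof. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{classical}}

The three lower bounds share the following scheme, which is Ingster's method. The covariate is uniform, and $[0,1]^q$ is divided into cubes $A$ of side $h$, where $1/h$ is an integer and $nh^q\ge n^c$. With probability tending to one, every cube contains at most $2nh^q$ observations. We condition on such an assignment of observations to cubes. The parameters are drawn independently in each cube, so the Kullback--Leibler divergence between the alternative and null mixtures is at most the sum over cubes of the chi-square divergences. By Pinsker's inequality, when that sum is small the average power of any test is at most slightly above its level. Throughout, the $\zeta_A$ are independent symmetric signs, and $\phi:\R^q\to[0,1]$ is a smooth radial function, equal to one for $|x|\le1/4$ and to zero for $|x|\ge1/3$.

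Let $Y=g(Z;\beta_0)+\delta(Z)+e$, where $e$ is normal with variance one and $\tau$-th quantile zero. Under the null $\delta=0$. Under the alternative $\delta(z)=b\sum_A\zeta_A\phi((z-z_A)/h)$, where $b=ch^s$ and $c$ is so small that $\delta\in\mathcal H(s,L/2)$. Given the covariates, the chi-square divergence in $A$ is $\cosh(\sum_{Z_i\in A}\delta^2(Z_i))-1$. Take $h\sim c_1n^{-2/(4s+q)}$. The sum over cubes is then at most $Cn^2h^{4s+q}$, which is as small as we wish for small $c_1$.

It remains to check the separation. All the functions involved are bounded, so $\Delta(P)\ge c\inf_\beta\|g(\cdot;\beta)-g(\cdot;\beta_0)-\delta\|_1$. By the VC property, the model is covered by $Cb^{-C}$ balls of $L_1$ radius $c_2b$. For small $c_2$, two sign vectors whose quantile functions lie within $2c_2b$ of the same center differ in at most a quarter of their coordinates. Hence the infimum exceeds $c_2b$ except with prior probability at most $Cb^{-C}\exp(-h^{-q}/8)$, which tends to zero. \rule{0.5em}{0.5em}

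\subsection{Proof of Theorem \ref{signs}}

For part (a) we place a profile with vanishing moments in a thin random slab of each cube. Hiding moment-matched profiles along a random direction is familiar from Diakonikolas et al.\ (2017). Let $P_r$ be the Legendre polynomial of degree $r$, and let $0<\mu\le1/16$. Let $\vartheta=(a,o)$, with $a$ uniform on the unit sphere and $o$ independent and uniform on $[-1/16,1/16]$. Put
\[
d_\vartheta(x)=\phi(x)P_r\Big(\frac{a'x-o}\mu\Big),\qquad
\chi_\vartheta(x)=d_\vartheta(x)\,\I\{|a'x-o|\le\mu\}.
\]
Then $|\chi_\vartheta|\le1$ and $\int|\chi_\vartheta|\asymp\mu$. Each derivative of $\mu^rd_\vartheta$ is bounded uniformly in $\vartheta$ and $\mu$.

\begin{lem}\label{overlap}
Let $\Omega=\int\chi_\vartheta\chi_{\bar\vartheta}$. Then $|\Omega|\le C\mu$. If $\vartheta$ and $\bar\vartheta=(\bar a,\bar o)$ are independent draws, then $\E\Omega^2\le C\mu^{q+2}\log(1/\mu)$.
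\end{lem}

\begin{proof}
The first bound is immediate. Let $\varsigma$ be the sine of the angle between $a$ and $\bar a$, and let $\Phi$ be the integral of $\phi^2$ over $q-2$ of its variables. The image of $\phi^2(x)\,dx$ under $x\mapsto(a'x,\bar a'x)$ has density $w(u,v)=\varsigma^{-1}\Phi(u,(v-u\,a'\bar a)/\varsigma)$, and $|\partial_u^r\partial_v^rw|\le C\varsigma^{-1-2r}$. We have
\[
\Omega=\mu^2\int_{-1}^1\int_{-1}^1P_r(u)P_r(v)\,w(o+\mu u,\bar o+\mu v)\,du\,dv .
\]
By Rodrigues' formula, $P_r$ is a multiple of the $r$th derivative of $(u^2-1)^r$. Integrating by parts $r$ times in each variable gives $|\Omega|\le C\mu^{2+2r}\varsigma^{-1-2r}$. In view of the first bound, $\varsigma$ can be replaced here by $\varsigma+\mu$. Moreover, $\Omega=0$ unless $|\bar o-o\,a'\bar a|\le\varsigma+2\mu$, which has probability at most $C(\varsigma+\mu)$ given $(a,\bar a,o)$. Since $\PP(\varsigma\le t)\le Ct^{q-1}$,
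\[
\E\Omega^2\le C\mu^{4+4r}\,\E(\varsigma+\mu)^{-1-4r}\le C\mu^{4+4r}\sum_{j\ge0:\,2^{-j}\ge\mu}2^{j(4r-q+2)} .
\]
The result follows because $4r\ge q-2$.
\end{proof}

Draw independent $(\vartheta_A,\zeta_A)$, let $b=ch^s\mu^r$, and define on each cube
\begin{equation}\label{slab}
Q(z)=b\,\zeta_A\,d_{\vartheta_A}((z-z_A)/h),\qquad
\bar m(z)=b\,\zeta_A\,\chi_{\vartheta_A}((z-z_A)/h).
\end{equation}
For small $c$ we have $Q\in\mathcal H(s,1)$. The function $\bar m$ equals $Q$ on the slabs, vanishes elsewhere, and has $\|\bar m\|_1\asymp b\mu$. Consider $t\le2nh^q$ uniform covariates in one cube, each with a binary mark. Suppose that the success probability is $\tau$ under the null and $\tau-c_3\bar m(z)$ under the alternative, where $0<c_3\le2$. With $c_4=c_3^2/\{\tau(1-\tau)\}$, the chi-square divergence of the mixture is
\begin{equation}\label{chisq}
\E\,\frac{(1+c_4b^2\Omega)^t+(1-c_4b^2\Omega)^t}2-1\ \le\ \E\cosh(c_4tb^2\Omega)-1\ \le\ C(nh^qb^2)^2\,\E\Omega^2,
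\end{equation}
provided that $nh^qb^2\mu\le1$. If $\vartheta_A$ is known, the same bound holds with $\bar\vartheta=\vartheta$, and so with $\mu^2$ in place of $\E\Omega^2$.

\medskip
\emph{Part (a).} Let $e$ have a smooth density that is bounded by one, is $1$-Lipschitz, has $\tau$-th quantile zero, and equals a constant $c_3>0$ on $[-1,1]$. Under the null, $Y=e$. Under the alternative, $Y=Q(Z)+\sigma(Z)e$, with $\sigma=1$ on the slabs and $\sigma=n^2$ elsewhere. These laws belong to $\mathcal P_1$, and $F(0\mid z)=\tau-c_3Q(z)/\sigma(z)$. Replacing this probability by $\tau-c_3\bar m(z)$ changes the law of the sign data by at most $1/n$ in total variation.

It suffices to treat $\gamma$ close to $\gamma_q(s)$. Take $\mu=h\sim C_1n^{-\gamma/(s+r+1)}$. Then $nh^q\ge n^c$, and $\Delta(P)\ge ch^{s+r+1}\ge n^{-\gamma}$ for large $C_1$. The quantity $nh^qb^2\mu$ is of order $n^{1-\gamma/\gamma_q(s)}$, a negative power of $n$. By (\ref{chisq}) and Lemma \ref{overlap}, the sum of the divergences is at most
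\[
Ch^{-q}(nh^qb^2)^2\mu^{q+2}\log n=C(nh^qb^2\mu)^2\log n\longrightarrow0 .
\]

\medskip
\emph{Part (b).} The level follows from Section 4.1. Use the notation $J$, $D$, $\pi_J$ of Section 4.2 with $a_n=1$ and $\delta=Q$, and let $\rho_n=n^{-2s/(4s+q)}$. Call a cube of $\mathcal A_{J+l}$ \emph{crossed} if $\pi_J$ takes both positive and negative values on it. Within a unit cube, the $t$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume at most $Ct$ (Wongkew, 1993). So the crossed cubes of $\mathcal A_{J+l}$ have total volume at most $C2^{-l}$. Since $\delta$ is Lipschitz, $|m|\le C(\rho_n+2^{-l})$ on them. Let $\bar l$ be the largest $l$ with $D2^{lq}\le n$. As $q\le2\le2s$, the crossed cubes at that level contribute to $\|m\|_1$ at most
\[
C(\rho_n+4^{-\bar l})\le C(\rho_n+D/n)\le C\rho_n .
\]
The rest of $[0,1]^q$ is partitioned into maximal uncrossed cubes of levels $J,\dots,J+\bar l$. Those of level $J+l$ form a family $\mathcal D_l$ of at most $CD2^{l(q-1)}$ cubes. On each of them $\pi_J$ does not change sign, so $|\langle m,\I_A\rangle|\ge\|m\I_A\|_1-C\rho_n\PP(Z\in A)$. The constant function is one of the monomials. Hence some $l\le\bar l$ gives $\Gamma\ge c\rho_n\log n$ in Lemma \ref{votes}, for $\widehat\psi_{J+l}$ and $\mathcal D_l$. By the bound on the density of $Z$,
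\[
\sum_{A\in\mathcal D_l}\sigma_A\le CD2^{l(q-1)}(nD2^{lq})^{-1/2}\le C(D/n)^{1/2},
\]
where we used $q\le2$. Thus $\langle m,\widehat\psi_{J+l}\rangle\ge cn^{-1/2}\log^2n$ with probability tending to one. Lemma \ref{reduce} holds for this family with $a_n=(\log\log n)^{1/2}$, and the result follows. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{needlip}}

Keep (\ref{slab}), and let $p=b/\min(\tau,1-\tau)$. Call a response \emph{low} if it is drawn uniformly on $[-2,-1]$, and \emph{high} if it is drawn uniformly on $[1,2]$. Each observation is independently \emph{special} with probability $p$. The response of a special observation is uniform on $[-\tau p,(1-\tau)p]$ if $Z$ is in a slab. Off the slabs, it is low with probability $\tau$ and high otherwise. The response of any other observation is low with probability $\tau-\bar m(Z)/(1-p)$ and high otherwise.

The conditional densities are bounded by one. On the slabs, $F(y\mid z)=\tau-Q(z)+y$ for $|y|\le b$. Elsewhere, $F(y\mid z)=\tau$ for $|y|\le1$. So these laws belong to $\mathcal P_0$, and $\Delta(P)=\|\bar m\|_1\asymp b\mu$. For the null mixture, keep the same random slabs and the same special observations, and let the other responses be low with probability $\tau$. Every such law satisfies $H_0$.

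Reveal which observations are special, and reveal $\vartheta_A$ for each cube that contains one. This information has the same law under both mixtures. Given it, the cubes are independent, and the special observations have the same law under both mixtures and are independent of the others. The expected number of cubes with a revealed parameter is at most $np$. If $nh^qb^2\mu\le1$, the two forms of (\ref{chisq}) bound the expected sum of the divergences by
\begin{equation}\label{last}
C\,n^2h^q(b\mu)^4\,\big\{\mu^{q-2}\log(1/\mu)+nh^qb\,\mu^{-2}\big\}.
\end{equation}
Since $s>s_q$, there is $\kappa<q-2$ with $\kappa s>q(r+1)$. For a small $t>0$, put $\mu=h^t$ and choose $h$ so that $n^2h^q(b\mu)^4\asymp\mu^{-\kappa}$. This means that $n\asymp h^{-(2s+q/2+2t(r+1)+t\kappa/2)}$. Then $nh^q\ge n^c$, because $s>q/4$. Also $nh^qb^2\mu=h^{q/2-O(t)}\to0$. The first term of (\ref{last}) tends to zero because $\kappa<q-2$. The second is $h^{q/2-s-O(t)}$, and it tends to zero for small $t$ because $s<q/2$. Finally, $\Delta(P)\asymp n^{-\gamma_0}$, where
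\[
\frac1{\gamma_0}=2+\frac{q+t\kappa}{2\{s+t(r+1)\}}>2+\frac q{2s}.
\]
Any $\gamma$ strictly between $\gamma_0$ and $2s/(4s+q)$ has the required property. \rule{0.5em}{0.5em}

\end{document}
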